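# ONE LINEAR SYSTEM PER DELETION: A SHORT PROOF OF EXACT UNLEARNING FROM SPARSE RETRAINING ARCHIVES

Claude

*Autonomous unpublished manuscript*

## Abstract

A ridge regression dataset with $M$ deletable groups has $2^M$ retraining targets. Anonymous (2026) proved that, when the deleted curvature has rank at most $r$, all of them can be recovered with probability $1-\delta$ from $O(2^r[Mr^2+\log(1/\delta)])$ models retrained on random requests, and that $\Omega(2^r[M-r+\log(1/\delta)])$ models are necessary. We give a shorter, self-contained proof of this theorem. We lift each request and its model to their tensor product. Once the archived lifts span all the lifts, each target is the solution of a linear system, and a single minor shows that this happens quickly. The argument also improves $Mr^2$ to $Mr$. The lower bound reduces to the pigeonhole principle. As a by-product, the lift shows that the accompanying guarantee for noisy archives is attained by a convex program.

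## 1 Introduction

An exact unlearning procedure must return the model that retraining would give after some data are withdrawn (Cao & Yang, 2015; Bourtoule et al., 2021). Anonymous (2026) considers a processor that never sees the data. It holds the original ridge model and an archive of models retrained on uniformly random deletion requests, and it must answer every other request. That paper poses two questions:

**Q1 (Acquisition):** *What archive size determines the whole deletion catalog?*

**Q2 (Precision):** *How far can errors in the archive grow at other requests?*

Its main theorem answers Q1. The proof of sufficiency writes the responses as rational functions, learns their span from one batch, learns a space of equations from a second batch, and fits a semidefinite program. The proof of necessity combines a spectrally balanced dataset, a resolvent formula, and a null-set argument.

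Our starting point is that the processor does not have to fit an equation. The normal equation is linear in the tensor product of the request and the model, so it holds for every linear combination of archived products. This leads to the following results.

- **Acquisition complexity (Q1).** We prove the main theorem in full, with $Mr$ in place of $Mr^2$ (Theorem 5.1). Appendices A.1–A.3 prove both bounds using only linear algebra, counting, and Markov's inequality.
- **Recovery algorithms.** Our exact decoder solves one linear system. The guarantee for the original semidefinite decoder, with its original batch sizes, follows as a corollary (Appendix A.4).
- **Precision requirements (Q2).** We also reprove the companion precision theorem and remove the nonconvex rank constraint from its decoder (Theorem 5.2). The proof of the main theorem does not use this part.

## 2 Related Work

**Machine unlearning.** Exact methods usually keep additive statistics or training shards (Cao & Yang, 2015; Bourtoule et al., 2021). The archive model and the two theorems considered here are due to Anonymous (2026), whose proofs are the only earlier ones we know. From that paper we keep the dimension bound on the responses, the plan of detecting a missing direction with a low-degree polynomial, and the idea of hiding parameters behind a path of gates. Table 1 lists what changes.

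*Table 1: The two proofs of the acquisition bounds.*

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Decoder | Learned basis and semidefinite fit | Linear system |
| Detection | Whitening, rational representation, two polynomials | One minor |
| Sampling | Two stages, thinning, binomial tail | One stage, one expectation |
| Measurability | Semialgebraic selection | Pseudoinverse |
| Hard instance | Matrix square roots, spectral bounds | $M+1$ explicit records |
| Distinct catalogs | Cofactor and resolvent formulas | Back-substitution |
| Impossibility | Lebesgue-null sections | Pigeonhole principle |

**Model composition and deletion interactions.** Task arithmetic edits a model by adding parameter differences (Ilharco et al., 2023). Deletion effects are not additive, but our decoder still returns an affine combination of archived models. Its weights depend on the models as well as on the requests.

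**Operator inference and lifting.** Operator inference fits equations to observed solutions (McQuarrie et al., 2023). Treating products of variables as new coordinates is an old device, used for instance in the linearization attack of Patarin (1995). The closest relative of our decoder is the data-driven representation of parameter-varying systems by Verhoek et al. (2021), which applies the lemma of Willems et al. (2005) to Kronecker products of parameters and signals. Predicting only inside the span of past examples appears in Li et al. (2008). We add the observation that one property of the lift, Lemma 4.1(b), yields both the decoder and its sample bound.

## 3 Problem Formulation

We use the model of Anonymous (2026). Logarithms are natural, $q=r+1$, and $0<\delta\le 1/4$.

### 3.1 Ridge learning and deletion requests

An instance consists of records $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\in[N]$, disjoint nonempty groups $G_1,\dots,G_M\subseteq[N]$, and $\lambda>0$. A request $J\subseteq[M]$ removes the groups it indexes. Its target $\theta_J$ minimizes $\lambda\|\theta\|^2+\sum_i(x_i^\top\theta-y_i)^2$, where the sum runs over the remaining records. Put

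$$H=\lambda I+\sum_{i=1}^N x_ix_i^\top,\quad b=\sum_{i=1}^N y_ix_i,\quad H_j=\sum_{i\in G_j}x_ix_i^\top,\quad b_j=\sum_{i\in G_j}y_ix_i .$$

The normal equation is

$$R_J\theta_J=b-\sum_{j\in J}b_j,\qquad R_J=H-\sum_{j\in J}H_j\succeq\lambda I. \tag{1}$$

With $\theta_0=\theta_\varnothing$, $t_J=\theta_J-\theta_0$ and $a_j=H_j\theta_0-b_j$, it reads $R_Jt_J=\sum_{j\in J}a_j$.

The class $\mathcal C_{M,r}$ contains the instances with $d\ge\max\{1,r\}$ and $\operatorname{rank}\sum_jH_j\le r$. The rank condition says that the deletable features span at most $r$ dimensions.

### 3.2 Past retraining observations

After the instance is fixed, requests $A_1,\dots,A_n$ are drawn independently and uniformly from $2^{[M]}$. The archive holds $\theta_0$ and the pairs $(A_i,\widetilde\theta_{A_i})$, where $\|\widetilde\theta_{A_i}-\theta_{A_i}\|\le\eta$. The errors may depend on the instance, on all requests, and on additional randomness. A processor is a Borel map from the archive and an independent seed to a catalog $(\widehat\theta_J)_{J\subseteq[M]}$. It may depend on $d,N,\lambda,\eta$ and the parameters of the class.

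### 3.3 Q1: Acquisition complexity

**Definition 3.1.** For $\eta=0$, let $n^\star_{\rm exact}(M,r,\delta)$ be the least $n$ at which some processor, on each instance of $\mathcal C_{M,r}$, outputs the entire true catalog with probability at least $1-\delta$.

### 3.4 Q2: Precision requirements

**Definition 3.2.** Restrict $\mathcal C_{M,r}$ to instances with $H\preceq\kappa\lambda I$ and $\sum_iy_i^2\le\lambda B^2$. Let $\mathcal R^{\rm hp}_{n,M,r,\kappa,B}(\eta;\delta)$ be the infimum of the $\epsilon\ge0$ for which some processor, on each such instance and under each error rule, achieves $\max_J\|\widehat\theta_J-\theta_J\|\le\epsilon$ with probability at least $1-\delta$.

## 4 Main Intuition

**Step 1: Lift each request with its model.** Let $1_J\in\{0,1\}^M$ be the indicator of $J$, and define

$$z_J=(1,1_J),\qquad \bar\theta_J=(1,\theta_J),\qquad \phi_J=z_J\otimes\bar\theta_J .$$

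The *lift* $\phi_J$ lists the products of an entry of $z_J$ with an entry of $\bar\theta_J$. Any expression that is affine in $1_J$ and in $\theta_J$ separately is therefore a linear function of $\phi_J$. Set $E=\operatorname{span}_J\bar\theta_J$ and $W=\operatorname{span}_J\phi_J\subseteq\mathbb R^{M+1}\otimes E$.

**Lemma 4.1 (Lift geometry).** *On every instance of $\mathcal C_{M,r}$:*

*(a) $\dim E\le q$, and hence $\dim W\le(M+1)q$.*

*(b) If $\xi\in\mathbb R^{d+1}$ and $z_J\otimes\xi\in W$, then $\xi$ is a multiple of $\bar\theta_J$.*

**Step 2: Solve for an unseen target.** Given $J$, the *linear decoder* solves

$$\sum_{i=1}^n\alpha_i\,\phi_{A_i}=z_J\otimes(1,\theta) \tag{2}$$

for the unknowns $\alpha\in\mathbb R^n$ and $\theta\in\mathbb R^d$. By part (b), every solution has $\theta=\theta_J$. If the archived lifts span $W$, a solution exists for every $J$.

**Step 3: Span the lifts.** By part (b) again, $\phi_J$ lies outside a given subspace of $W$ exactly when a certain matrix has full column rank. This matrix has at most $q$ columns, and its entries are affine in $1_J$. Full rank at one request then forces full rank at a $2^{-q}$ fraction of all requests. Hence $O(2^q\dim W)$ random lifts are likely to span $W$.

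## 5 Theoretical Analysis and Algorithm Design

### 5.1 Acquisition complexity

**Theorem 5.1 (Exact acquisition complexity).** *For $M,r\ge1$, the linear decoder gives*

$$n^\star_{\rm exact}(M,r,\delta)\le 12\cdot2^r\,[Mr+\log(1/\delta)]. \tag{3}$$

*The semidefinite decoder of Section 5.3 also recovers the whole catalog with probability at least $1-\delta$, using at most $57\cdot2^r[Mr^2+\log(1/\delta)]$ observations. For $M>r\ge1$,*

$$n^\star_{\rm exact}(M,r,\delta)\ge\tfrac13\,2^r\,[M-r+\log(1/\delta)]. \tag{4}$$

*For $r=0$, all targets coincide and $n^\star_{\rm exact}(M,0,\delta)=0$.*

This contains every assertion of Theorem 5.1 of Anonymous (2026). For $M\ge2r$, the gap between the bounds falls from $O(r^2)$ to $O(r)$. The proof is in Appendix A.

**Acquisition lower bound.** We place $M-r$ unknown integer weights at the far end of a path of $r$ gates. Only one of the $2^r$ gate patterns lets a model depend on these weights, and it then reveals a single subset sum. Fewer than $M-r$ subset sums take too few values to identify the weights.

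### 5.2 Precision requirements

Write $N_q=\sum_{j=0}^{\min(q,M)}\binom Mj$.

**Theorem 5.2 (Sparse archive precision).** *If $r\ge1$ and $n\ge256\cdot9^q[Mr^2+\log(1/\delta)]$, a convex decoder gives*

$$\mathcal R^{\rm hp}_{n,M,r,\kappa,B}(\eta;\delta)\le\min\{B,\ 2\sqrt2\,\kappa^q\sqrt{N_q}\,\eta\}. \tag{5}$$

*For even $M\ge2$ and $n,r\ge1$, with $\Delta_r\ge56^{-q}$ as defined in Appendix B.2,*

$$\mathcal R^{\rm hp}_{n,M,r,4,B}(\eta;\delta)\ge\min\Big\{\frac{B\Delta_r}2,\ \frac{\eta}{3^q}\Big(\frac{2M}{\log(2n/\delta)}\Big)^{q/2}\Big\}. \tag{6}$$

Both radii are those of Anonymous (2026). There, Eq. (5) is obtained from a rank-constrained fit and a budget of order $9^qMr^2\log(r+1)[q+\log(Mr/\delta)]$. The rank constraint is unnecessary because the residual of any fit is a linear function on the fixed space $W$. The proof is in Appendix B.

### 5.3 Recovery algorithms

**Linear decoder.** Apply the pseudoinverse to the linear system (2) and return the component $\theta$. This rule is defined on every input. It is Borel because $X^+=\lim_{k\to\infty}(X^\top X+I/k)^{-1}X^\top$.

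**Semidefinite decoder (Anonymous, 2026).** With $p_r=(M+1)r(r+1)/2+Mr$, use two batches of sizes

$$n_1=\lceil2^{r+3}[r+\log(2/\delta)]\rceil,\qquad n_2=\lceil2^{r+4}[p_r+\log(2/\delta)]\rceil .$$

Gram–Schmidt on the first batch of responses $t_{A_i}$ gives a matrix $V$ with orthonormal columns. Choose symmetric matrices $B_0,C_j$ and vectors $v_j$ of least total squared Frobenius norm such that

$$C_j\succeq0,\qquad B_0-\sum_jC_j\succeq I,\qquad \Big(B_0-\sum_{j\in J}C_j\Big)V^\top t_J=\sum_{j\in J}v_j \tag{7}$$

for each $J$ in the second batch. Predict $\widehat\theta_J=\theta_0+V(B_0-\sum_{j\in J}C_j)^{-1}\sum_{j\in J}v_j$. The prediction defaults to $\theta_0$ if $V$ is empty, a second-batch response leaves its range, or the program is infeasible. Empty and archived requests are always answered by lookup.

**Convex robust decoder.** For symmetric $d\times d$ matrices $B_0,B_j$ and vectors $w_j$, write $L_J=B_0-\sum_{j\in J}B_j$ and $w_J=\sum_{j\in J}w_j$. Take the least-norm solution of

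$$B_0\preceq\kappa I,\quad B_j\succeq0,\quad L_{[M]}\succeq I,\quad \|L_{A_i}(\widetilde\theta_{A_i}-\theta_0)-w_{A_i}\|\le\kappa\eta\quad(i\le n), \tag{8}$$

and predict $\theta_0+L_J^{-1}w_J$. If the minimum in Eq. (5) equals $B$, predict zero instead. Program (8) is the robust program of Anonymous (2026) with its rank constraint deleted.

## 6 Conclusion

Exact recovery from a retraining archive reduces to spanning a space of dimension at most $(M+1)(r+1)$. This gives a shorter proof, a linear decoder, and a smaller archive. Our results concern exact arithmetic, and we have run no numerical experiments. We do not close the remaining gap between Eqs. (3) and (4).

## A Exact Recovery: Lifts and Acquisition Bounds

### A.1 Lift geometry

*Proof of Lemma 4.1.* (a) By Eq. (1),

$$H\theta_J-b=\sum_{j\in J}\sum_{i\in G_j}(x_i^\top\theta_J-y_i)\,x_i$$

lies in the span of the deletable features. Since $H$ is invertible, all $\theta_J$ lie in one affine space of dimension at most $r$. Thus $\dim E\le r+1$.

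(b) Write $\xi=(a,\theta)$. The expression $R_J\theta-a(b-\sum_{j\in J}b_j)$ is bilinear in $z_J$ and $\xi$, so it equals $\Lambda(z_J\otimes\xi)$ for a linear map $\Lambda$ that does not depend on $J$. By Eq. (1), $\Lambda$ vanishes on every lift and hence on $W$. If $z_J\otimes\xi\in W$, we get $R_J\theta=aR_J\theta_J$, so $\xi=a\bar\theta_J$. □

For $r=0$, part (a) shows that every target equals $\theta_0$. This is the last assertion of Theorem 5.1.

### A.2 One-stage acquisition and exact completion

**Lemma A.1 (Detection).** *If $U$ is a proper subspace of $W$, then $\phi_J\notin U$ for at least a $2^{-q}$ fraction of the requests $J$.*

*Proof.* Consider the linear map

$$\Pi_J:E\to(\mathbb R^{M+1}\otimes E)/U,\qquad \xi\mapsto z_J\otimes\xi+U .$$

By Lemma 4.1(b), its kernel lies in the line through $\bar\theta_J$. So $\Pi_J$ is injective exactly when $\phi_J\notin U$. Since $U\ne W$, this happens at some request. In fixed bases, choose a minor of order $\dim E$ that is nonzero at that request. The entries of $\Pi_J$ are affine in $1_J$, so on the cube this minor is a nonzero multilinear polynomial $f$ of degree at most $q$. Wherever $f(1_J)\ne0$, we have $\phi_J\notin U$.

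We finish with the classical support bound for polynomials. Take a monomial of highest degree in $f$, and fix the variables outside it arbitrarily. The monomial keeps its coefficient, so $f$ is nonzero for at least one of the at most $2^q$ settings of its variables. □

**Lemma A.2 (Spanning).** *Fix a subspace $U_0\subseteq W$ of codimension at most $m$, and let $U_i=U_0+\operatorname{span}\{\phi_{A_1},\dots,\phi_{A_i}\}$. Then*

$$\Pr(U_n\ne W)\le2^m\exp(-n/2^{r+2}).$$

*Proof.* The quantity $Y_i=2^{\dim W-\dim U_i}-1$ never increases. While it is positive, Lemma A.1 shows that the next request at least halves it with conditional probability at least $2^{-q}$. Hence $\mathbb EY_{i+1}\le(1-2^{-q-1})\,\mathbb EY_i$, and

$$\Pr(U_n\ne W)=\Pr(Y_n\ge1)\le\mathbb EY_n\le2^m(1-2^{-r-2})^n. \qquad\square$$

*Proof of Eq. (3).* Take $U_0=\{0\}$ and $m=4Mr\ge(M+1)q$. With

$$n=\lceil2^{r+2}[4Mr\log2+\log(1/\delta)]\rceil\le12\cdot2^r[Mr+\log(1/\delta)],$$

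the archived lifts span $W$ with probability at least $1-\delta$. On that event, Eq. (2) is solvable for every $J$, because $\phi_J\in W$. By Lemma 4.1(b), every solution has $\theta=\theta_J$. □

### A.3 Acquisition lower bound by counting

Let $L=M-r\ge1$, $d=r$ and $\lambda=1$, so the rank condition holds automatically. For an integer $Q$ and $h\in[Q]^L$, take one undeletable record $(e_1,1)$ and the following singleton groups:

- group $1$ is $(e_1,-1)$;
- group $k$ is $(e_k-e_{k-1},0)$, for $2\le k\le r$;
- group $r+j$ is $(\sqrt{h_j}\,e_r,0)$, for $1\le j\le L$.

The public parameters do not depend on $h$ or $Q$. Equation (1) becomes

$$(T_J+s_Je_re_r^\top)\,\theta_J=1_{\{1\in J\}}\,e_1,\qquad s_J=\sum_{j:\,r+j\notin J}h_j, \tag{A.1}$$

where $T_J$ is tridiagonal, positive definite, and determined by $J\cap[r]$. Its $(k,k-1)$ entry is $0$ if $k\in J$ and $-1$ otherwise. Call $J$ *active* if $J\cap[r]=\{1\}$.

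**Inactive requests reveal nothing.** If $1\notin J$, then $\theta_J=0$. In particular, $\theta_0=0$. If $J$ contains some $k$ with $2\le k\le r$, the system splits between coordinates $k-1$ and $k$. The first block does not involve $h$, and the second has solution zero.

**Different weights give different catalogs.** For active $J$, the target depends only on $s_J$. Suppose two values of $s_J$ gave the same target. Subtracting the two equations shows that its last coordinate is zero. Rows $r,r-1,\dots,2$ of Eq. (A.1) then make the other coordinates vanish in turn, which is impossible because the right side is $e_1$. So the target determines $s_J$. Each $h_j$ equals $s_J$ for one fixed active request, so the catalog determines $h$.

*Proof of Eq. (4).* Suppose a processor meets Definition 3.1 with $n$ observations. The number $K$ of active requests is binomial with parameters $n$ and $p=2^{-r}$.

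Fix the seed and a request list with $K<L$. Each $s_J$ lies in $\{0,\dots,LQ\}$, so as $h$ varies the archive takes at most $(LQ+1)^{L-1}$ values. The output catalog is therefore correct for at most that many $h$. Averaging the guarantee over the $Q^L$ fixed instances gives

$$1-\delta\le\Pr(K\ge L)+(LQ+1)^{L-1}/Q^L .$$

Letting $Q\to\infty$ yields $\Pr(K\ge L)\ge1-\delta$. Markov's inequality now gives $np\ge3L/4$. Since $p\le1/2$, we also have $\delta\ge\Pr(K=0)=(1-p)^n\ge4^{-np}$. Together,

$$L+\log(1/\delta)\le(\tfrac43+\log4)\,np\le3np. \qquad\square$$

### A.4 The semidefinite decoder as a corollary

Both bounds are now proved. It remains to verify the assertion about the original decoder.

Write $t_J=\pi(\phi_J)$ with $\pi$ linear on $W$. Its image $S=\operatorname{span}_Jt_J$ has dimension at most $r$. Apply Lemma A.2 to the first batch with $U_0=\ker\pi$ and $m=r$. Apply it to the second batch with $U_0=\{0\}$ and $m=2p_r\ge(M+1)q$. Except with probability at most

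$$2^re^{-2r}(\delta/2)^2+2^{2p_r}e^{-4p_r}(\delta/2)^4\le\delta,$$

the range of $V$ is $S$ and the second-batch lifts span $W$.

Assume both events. If $S=\{0\}$, the default output is correct. Otherwise the tuple $\lambda^{-1}(V^\top HV,\,V^\top H_jV,\,V^\top a_j)$ is feasible by Eq. (1). For any feasible tuple, the equality in Eq. (7) is a homogeneous linear condition on $\phi_J$. It holds on a spanning set, so it holds for every $J$. Its matrix is at least $I$, so the prediction is $\theta_0+VV^\top t_J=\theta_J$.

Finally, $p_r\le3Mr^2$ and $\log(2/\delta)\le\frac32\log(1/\delta)$ give $n_1+n_2\le2^r[57Mr^2+36\log(1/\delta)]$. Appendix C checks that this decoder is Borel. This completes Theorem 5.1. □

## B Precision Bounds

### B.1 Upper bound without a rank constraint

The norm estimates below follow Anonymous (2026). A vertex count, in the manner of sample compression (Floyd & Warmuth, 1995), replaces that paper's pair compression, VC bound and $\varepsilon$-net theorem.

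Let $D_J=\det R_J/\det H$. The eigenvalues of $H^{-1}R_J$ lie in $[1/\kappa,1]$ and at most $r$ of them differ from $1$, so $\kappa^{-r}\le D_J\le1$. Rotate coordinates so that the deletable features are supported on the first $r$. Only $r$ rows of Eq. (1) then depend on $J$, so by Cramer's rule $D_J\bar\theta_J$ has degree at most $r$ in $1_J$. Hence

$$\mathcal F=\{J\mapsto D_J\,\omega(\phi_J):\ \omega\in W^*\}$$

is a space of polynomials of degree at most $q$, with dimension $m=\dim W\le4Mr$. Write $\|f\|_2^2=\mathbb Ef^2$ under a uniform request.

**Lemma B.1.** *Under the budget of Theorem 5.2, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies $\|f\|_2\le\sqrt2\max_i|f(A_i)|$.*

*Proof.* Bonami's inequality states that $\mathbb Ef^4\le9^q(\mathbb Ef^2)^2$ for polynomials of degree at most $q$ on the uniform cube (O'Donnell, 2014, Section 9.1). Apply the Paley–Zygmund inequality $\Pr(Z>\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$ to $Z=f^2$. It shows that $\|f\|_2>\sqrt2$ implies $\Pr(|f|>1)\ge\varepsilon:=1/(4\cdot9^q)$.

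If the archived lifts span $W$, the set $\{f\in\mathcal F:\max_i|f(A_i)|\le1\}$ is a bounded polytope. If the conclusion then fails, some vertex has norm above $\sqrt2$. A vertex is the unique solution of $m$ equations $f(A_i)=\pm1$. For fixed indices and signs, such a solution is independent of the other $n-m$ requests, and it must satisfy $|f|\le1$ at all of them. The probability of such a vertex is therefore at most

$$2^m\binom nm(1-\varepsilon)^{n-m}\le(8/\varepsilon)^me^{-\varepsilon n/2},$$

where we used $\binom nm(\varepsilon/2)^m\le e^{\varepsilon n/2}$ and $1-\varepsilon\ge1/2$. By Lemma A.2, the right side also bounds the probability of not spanning $W$. Since $\log(8/\varepsilon)\le8r$, the budget makes it at most $\delta/2$. □

*Proof of Eq. (5).* The tuple $\lambda^{-1}(H,H_j,a_j)$ satisfies Eq. (8). Any feasible tuple has $I\preceq L_J\preceq\kappa I$. Its residual $\rho_J=L_Jt_J-w_J$ is linear in $\phi_J$ and has norm at most $2\kappa\eta$ at archived requests. For a unit vector $v$, the function $f(J)=D_Jv^\top\rho_J$ thus lies in $\mathcal F$ and satisfies $|f(A_i)|\le2\kappa\eta$.

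Cauchy–Schwarz on the at most $N_q$ Walsh coefficients of $f$ gives $\max_J|f(J)|\le\sqrt{N_q}\|f\|_2$. On the event of Lemma B.1, which does not depend on the errors, we maximize over $v$ and obtain

$$\|\widehat\theta_J-\theta_J\|=\|L_J^{-1}\rho_J\|\le\|\rho_J\|\le\kappa^r\sqrt{2N_q}\cdot2\kappa\eta .$$

Comparing the ridge objective at $\theta_J$ and at zero gives $\|\theta_J\|\le B$, which proves the cap. □

### B.2 Lower bound by counting walks

We keep the balanced-sign family and the two-point argument of Anonymous (2026). Only the comparison in Eq. (B.1) is derived differently.

Let $d=r$, $\lambda=1/4$ and $\tau=1/32$, and fix signs $\sigma_1,\dots,\sigma_M$ with sum zero. For $0\le h\le\tau$, let $P_h$ be the adjacency matrix of the path on $[r]$ with edge weights $\tau$ and a loop of weight $h$ at $r$. Then $\|P_h\|\le3\tau$. Set

$$H_j=\frac{I/4+\sigma_jP_h}{M}\succeq\frac{5}{32M}I,\qquad b_j=-\frac{B\tau\sigma_j}{M}e_1 .$$

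Group $j$ has feature matrix $H_j^{1/2}$ and label vector $H_j^{-1/2}b_j$. Add the undeletable records $(e_k/\sqrt2,0)$ for $k\in[r]$. Then $H=4\lambda I$, $\theta_0=0$ and $\sum_iy_i^2\le B^2/160\le\lambda B^2$.

Put $u_J=|J|/M$, $\ell_J=M^{-1}\sum_{j\in J}\sigma_j$ and $\beta_J=\ell_J/(1-u_J/4)$. Since $|\ell_J|\le\min\{u_J,1-u_J\}$, we have $|\beta_J|\le4/7$. At $J_+=\{j:\sigma_j=1\}$, we have $\beta_{J_+}=4/7$. The Neumann series for Eq. (1) gives

$$\theta^h_J-\theta^0_J=B\tau\sum_{k\ge0}\beta_J^{k+1}(P_h^k-P_0^k)e_1 .$$

The vector $(P_h^k-P_0^k)e_1$ sums the weights of walks of length $k$ that start at $1$ and use the loop. It is entrywise nonnegative, vanishes for $k<r$, and equals $\tau^{r-1}he_r$ for $k=r$. Let $\gamma(h)=\|\theta^h_{J_+}-\theta^0_{J_+}\|$. Termwise comparison yields

$$\|\theta^h_J-\theta^0_J\|\le(7|\beta_J|/4)^q\,\gamma(h)\le(3|\ell_J|)^q\,\gamma(h). \tag{B.1}$$

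Define $\Delta_r$ as $\gamma(\tau)$ at $B=1$. The term $k=r$ shows that $\Delta_r\ge(4\tau/7)^q=56^{-q}$.

*Proof of Eq. (6).* Let $t=\sqrt{\log(2n/\delta)/(2M)}$. By continuity, choose $h$ with $\gamma(h)=\min\{B\Delta_r,\,2\eta/(3t)^q\}$. Hoeffding's inequality gives $\Pr(|\ell_{A_i}|>t)\le2e^{-2Mt^2}=\delta/n$. By Eq. (B.1), with probability at least $1-\delta$ the instances with parameters $0$ and $h$ differ by at most $2\eta$ at every archived request.

On this event let both instances report the midpoints, and otherwise let them report exact models. On the event their archives coincide, so no output is at distance less than $\gamma(h)/2$ from both targets at $J_+$. At any radius below $\gamma(h)/2$, the processor therefore fails on one of the two fixed instances with probability at least $(1-\delta)/2>\delta$. □

## C Well-Posedness of the Convex Decoders

The linear decoder does not need this appendix. Gram–Schmidt, lookups and range tests are Borel, so fix the requests and the number of columns of $V$. Programs (7) and (8) then minimize $\|c\|^2$ over $\{c\in\mathcal K:g(o,c)=0\}$. Here $o$ is the input, $\mathcal K$ is the fixed nonempty closed convex set given by the semidefinite constraints, and $g$ is the sum of squared violations of the other constraints. The function $g$ is continuous, and it is convex in $c$.

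Let $c_k(o)$ minimize $\|c\|^2+k\,g(o,c)$ over $\mathcal K$, with minimum value $\mu_k(o)$. This minimizer is unique and locally bounded in $o$, hence continuous. If the program is feasible, it has a unique solution $c^*$, and $\mu_k\le\|c^*\|^2$. Conversely, if $\sup_k\mu_k<\infty$, then $(c_k)$ is bounded and every cluster point is feasible with squared norm at most $\sup_k\mu_k$. The feasible inputs thus form the Borel set $\{\sup_k\mu_k<\infty\}$, and on it $c^*=\lim_kc_k$ is Borel. □
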